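# Soundness of Hierarchical Artifact Systems over All Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Artifact Systems (HAS) model data-driven workflows with a task hierarchy, concurrency, a read-only database with keys and foreign keys, real arithmetic, and updatable relations of unbounded size. Their hierarchical linear-time properties can be verified for all databases at once. These properties do not include *soundness*, the requirement that a workflow can be completed from every reachable state.

We show that soundness over all databases is decidable for HAS with acyclic foreign keys, with no further restriction on the model. The same holds for a branching-time logic that contains soundness. The problem is Ackermann-hard. We also determine exactly the schemas for which it is decidable: those in which no relation on a foreign key cycle has an attribute besides its key and the foreign key of the cycle. The main tool is a theorem that replaces any finite run by one whose length is bounded independently of the database, and which ends with the same variable values and a subset of the stored tuples.

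## 1 Introduction

Business artifacts [24] specify a workflow through the data that it manipulates. Services, given by pre- and post-conditions, consult a database and update the records of the current case. A specification is written once and then runs on databases that its designer has not seen. The natural verification question is therefore whether it is correct on *every* database.

Building on [9, 8], Deutsch, Li and Vianu [10] answered this question for linear-time properties of Hierarchical Artifact Systems (HAS). A HAS is a tree of concurrently running tasks. Each task has variables and an *artifact relation*, in which it can store any number of tuples for later processing. Conditions may follow foreign keys and use polynomial inequalities over the reals.

The standard correctness criterion for workflows, however, is not a linear-time property. A workflow is *sound* if, whatever has happened so far, it can still be completed [1]. It would be wrong to demand that every run completes, since a customer may retry a payment forever. Moreover, the runs of [10] are infinite, so an execution that reaches a dead end is not a run and violates no linear-time property.

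Soundness falls between two lines of research, which are contrasted in [10]. One treats all databases, but linear time. The other treats branching time, but starts from a given database and bounds the size of states [3, 4]. The combination is difficult because a counterexample to soundness asserts the *absence* of a continuation. The symbolic method of [10] adds to the database whatever rows a run needs, and it may overcount stored tuples. Both are harmless in linear time, but either can create a continuation that did not exist.

This paper shows that the combination is decidable for HAS with acyclic foreign keys, and locates the limits of that result.

- **Decidability.** Call a schema *tame* if every relation on a foreign key cycle consists only of its key and the foreign key of the cycle. All acyclic schemas are tame. For HAS over tame schemas, with arithmetic and artifact relations, soundness over all databases is decidable. So is every property in a branching-time logic that we call AGEF-FO (Theorem 6).
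- **Complexity.** Soundness is Ackermann-hard, already for two tasks without arithmetic. For acyclic schemas, with neither artifact relations nor arithmetic, it is coNEXPTIME-complete (Theorem 11).
- **Boundary.** Over every schema that is not tame, soundness is undecidable (Theorem 12). Over an acyclic schema, decidability is lost if services may preserve non-input variables. It is also lost if the logic allows AG inside EF, or a disjunction of two AG formulas (Theorem 13).

The proof rests on a structural fact that holds for every schema (Theorem 7). Any finite run can be replaced by a run *on the same database* whose length is bounded by a computable function of the specification. The new run ends with the same variable values and with a subset of the stored tuples. The subset condition is what keeps a dead end a dead end. To obtain it, we combine a sunflower decomposition of the stored tuples with reachability in vector addition systems with states (VASS).

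Section 2 recalls the model and Section 3 defines the properties. Section 4 presents the decision procedure and the complexity results, and Section 5 the undecidability results. Related work is discussed in Section 6. The appendix contains the full proofs.

## 2 Framework

We use the model of [10], presented through its transitions. We keep finite executions, and we give the root a closing condition in order to say when the workflow is complete.

**Definition 1.** A *database schema* is a nonempty finite set of relations. Each has a key, zero or more foreign keys, and zero or more numeric attributes. The keys of different relations range over disjoint infinite sets of *IDs*, and numeric attributes range over $\mathbb R$. A *database* is a finite instance satisfying the keys and foreign keys.

The schema is *acyclic* if its graph of foreign key references has no cycle. It is *tame* if every relation on a cycle has exactly two attributes, its key and one foreign key.

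An *ID variable* ranges over $\mathsf{null}$ and all IDs, whether or not they occur in the database. A *numeric variable* ranges over $\mathbb R$. A *condition* is a quantifier-free formula built from database atoms, equalities (possibly with $\mathsf{null}$), and polynomial inequalities with integer coefficients. A database atom with a null argument is false. *Without arithmetic* means that numeric variables are compared only for equality, with each other or with $0$.

**Definition 2.** A *HAS* $\Gamma$ is a rooted tree of tasks, together with a condition $\Pi$ on the input variables of the root. A task $T$ has:

- variables $\bar x^T$, some of which are *input variables*;
- an artifact relation $S^T$, and a fixed list $\bar s^T$ of distinct ID variables of $T$, one for each column;
- *internal services* $(\pi,\pi',\delta)$, where $\pi,\pi'$ are conditions on $\bar x^T$ and $\delta\subseteq\{\text{insert},\text{retrieve}\}$;
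- a *closing condition* on $\bar x^T$.

A non-root task also has an *opening condition* on the variables of its parent. Its inputs are supplied by specified variables of the parent, and some of its variables are returned to specified non-input variables of the parent.

**Definition 3.** Fix a database $D$. A *$T$-configuration* consists of a valuation $\nu$ of $\bar x^T$, a finite set $S$ of tuples (the content of $S^T$), a stage in $\{\mathsf{init},\mathsf{active},\mathsf{closed}\}$ for each child, and a $U$-configuration for each active child $U$. It is *initial* if $S=\emptyset$, all children are in stage $\mathsf{init}$, and all non-input variables are $\mathsf{null}$ or $0$. It is *final* if no child is active and the closing condition holds. A *step* $C\to C'$ is one of the following.

1. *An internal service $(\pi,\pi',\delta)$.* No child may be active, and $\nu$ must satisfy $\pi$. The new valuation $\nu'$ is any valuation that satisfies $\pi'$ and agrees with $\nu$ on the inputs. If $\delta$ contains insert, then $\nu(\bar s^T)$ is added to $S$. After that, if $\delta$ contains retrieve, then $\nu'(\bar s^T)$ must belong to $S$ and is removed. All children return to stage $\mathsf{init}$.
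2. *Opening a child* that is in stage $\mathsf{init}$ and whose opening condition holds. It becomes active, in the initial configuration with the supplied inputs.
3. *Closing an active child* whose configuration is final. Its stage becomes $\mathsf{closed}$, and its returned values are written to $\nu$, except that a non-null ID variable is never overwritten.
4. *A step of an active child.*

A configuration of $\Gamma$ is a configuration of its root. The initial configurations of $\Gamma$ must also satisfy $\Pi$. A *run* is a finite sequence of steps, and $\to^*$ denotes reachability.

Write $|C|$ for the total number of tuples stored in $C$. Write $C\sqsubseteq E$ if $C$ is obtained from $E$ by deleting stored tuples, so that the two have the same valuations and stages. Conditions do not mention artifact relations, and updates preserve inclusion. This gives the following.

**Lemma 4.** If $C\sqsubseteq E$ and $C\to C'$, then $E\to E'$ for some $E'$ with $C'\sqsubseteq E'$.

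## 3 Soundness and AGEF-FO

Let $\mathit{final}$ say that the root configuration is final. We call $\Gamma$ *sound* if, on every database, a final configuration can be reached from every reachable configuration.

For example, consider a travel workflow like that of [10]. The root stores candidate trips (flight, hotel), and a child fills in a missing hotel. Suppose that the child may close only if the total price is within the budget. If it is opened for a flight that leaves too little money for every hotel in the database, the case is stuck, although the customer can go on trying hotels forever. Whether such a state exists depends jointly on the database, the stored trips and the arithmetic.

We verify a larger class of properties. Formulas may use artifact variables, and also logical variables, whose values do not change over time. The variables of an inactive task are read as $\mathsf{null}$ or $0$, and its artifact relation as empty.

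**Definition 5.** Let $\alpha$ range over Boolean combinations of conditions and tests on the stages of tasks. *Possibility formulas* $\theta$ and *AGEF-FO formulas* $\varphi$ are given by

$$
\begin{aligned}
\theta &::= \alpha \mid S^T(\bar z)\mid \theta\wedge\theta\mid\theta\vee\theta\mid\exists z\,\theta\mid \mathbf{EF}\,\theta,\\
\varphi &::= \theta\mid\neg\theta\mid\varphi\wedge\varphi\mid\theta\vee\varphi\mid\neg\theta\vee\varphi\mid\forall z\,\varphi\mid\mathbf{AG}\,\varphi .
\end{aligned}
$$

The arguments $\bar z$ are variables or $\mathsf{null}$. The operators $\mathbf{EF}$ and $\mathbf{AG}$ mean "in some" and "in every" configuration reachable from the current one. For $\varphi$ without free logical variables, $\Gamma\models\varphi$ means that $\varphi$ holds in every initial configuration, on every database.

Soundness is $\mathbf{AG}\,\mathbf{EF}\,\mathit{final}$. That a given service is enabled is a possibility formula, obtained by quantifying over the next valuation. The logic therefore also covers the following.

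- *Clean completion:* $\mathbf{AG}\,\neg(\mathit{final}\wedge\exists\bar z\,S(\bar z))$, where $S$ is the root's relation.
- *A service $\sigma$ is dead:* $\mathbf{AG}\,\neg\mathit{enabled}_\sigma$. Clean completion and the absence of dead services are the other two clauses of the classical definition of soundness [1, 14].
- *No stored record gets stuck:* $\forall\bar z\,\mathbf{AG}\,(S^T(\bar z)\to\mathbf{EF}\,(\bar s^T=\bar z\wedge\mathit{processed}))$, for a condition $\mathit{processed}$.
- *Lasting options*, such as $\mathbf{AG}\,(\mathit{paid}\to\mathbf{AG}\,\mathbf{EF}\,(\mathit{shipped}\vee\mathit{refunded}))$.

Any existential or universal sentence about the database may be added as an assumption, using $\neg\theta\vee\varphi$ or $\theta\vee\varphi$. Examples are nonemptiness of a table, functional dependencies, and denial constraints with arithmetic.

Our main result is the following.

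**Theorem 6.** Given a HAS $\Gamma$ over a tame schema and an AGEF-FO property $\varphi$, it is decidable whether $\Gamma\models\varphi$. In particular, soundness is decidable for HAS over acyclic schemas, with arithmetic and artifact relations.

## 4 Verification

We first bound the length of the runs that matter. This turns the existence of a violation into an $\exists^*\forall^*$ sentence about the database. We then decide whether that sentence has a model. Only the last step uses tameness.

### 4.1 Short Runs

**Theorem 7.** Given a HAS over any schema, a task $T$ and a number $k$, one can compute a number $B(T,k)$ with the following property. Let $D$ be any database. Let

$$C_0\to^*C_1\to^*\cdots\to^*C_n,\qquad n\le k,$$

be a run of $T$-configurations on $D$, and let $W_i\sqsubseteq C_i$ with $\sum_i|W_i|\le k$. Then there is a run $C'_0\to^*C'_1\to^*\cdots\to^*C'_n$ on $D$, of at most $B(T,k)$ steps in total, such that

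$$W_i\sqsubseteq C'_i\sqsubseteq C_i\ \text{ for all } i,\qquad |C'_0|\le B(T,k).$$

We call the $C_i$ *checkpoints*. The lower bounds $W_i$ will keep possibility formulas true, and the upper bounds $C_i$ will keep them false.

As in [10], cut the run into *segments* at the internal services of $T$. A segment begins with at most one retrieval and ends with at most one insertion. In between, $\bar s^T$ changes only by having nulls filled in. This suggests the following abstraction.

Consider tuples of a fixed arity whose entries are arbitrary values or $\mathsf{null}$. Write $u\preceq v$ if $v$ agrees with $u$ on the non-null entries of $u$. A *store machine* has a finite set of states and an arbitrary set of *moves* $(q,u,v,q')$. Each of $u,v$ is a tuple or the symbol $\bot$, and $u\preceq v$ if both are tuples. If $u\in S$ or $u=\bot$, the move leads from $(q,S)$ to $(q',(S\setminus\{u\})\cup\{v\})$. Here $S$ is a finite set of tuples, and $\{\bot\}$ is read as $\emptyset$.

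**Lemma 8.** There is a computable function $b$ with the following property. Let $(q_0,S_0)\to^*\cdots\to^*(q_n,S_n)$ be a run of a store machine, and let $W_i\subseteq S_i$. Suppose that the number of states, the arity, $n$ and $\sum_i|W_i|$ are all at most $k$. Then the machine has a run $(q_0,S'_0)\to^*\cdots\to^*(q_n,S'_n)$ of at most $b(k)$ moves, with $W_i\subseteq S'_i\subseteq S_i$ for all $i$ and $|S'_0|\le b(k)$.

The bound does not depend on the set of moves, which is where the database and the arithmetic are hidden. The difficulty is that a store is a set. The database may offer only a few tuples of some kind, and distinct tuples may merge when their nulls are filled. Merges cannot be ignored, because they may be the only way to stay below $S_i$.

The proof groups the stored tuples into *lanes*, according to the tuple that they eventually become. It covers the lanes by boundedly many sunflowers, each with a very large number of petals. A VASS tracks the cores of the sunflowers exactly and counts the petals. A shortest run of this VASS uses few lanes, so these can be placed on disjoint petals. The details are in Appendix A.

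### 4.2 The Decision Procedure

**Theorem 9.** Given a HAS $\Gamma$ over any schema and an AGEF-FO property $\varphi$, one can compute a sentence $\exists\bar x\,\forall\bar y\,\chi$, where $\chi$ is a condition, that holds in exactly those databases on which $\Gamma$ violates $\varphi$.

Theorem 7 is used twice here. It bounds the continuations sought by $\mathbf{EF}$, so that their absence is a universal statement. It also bounds the run that leads to the violation, without creating a continuation.

**Lemma 10.** Given a tame schema and a sentence $\exists\bar x\,\forall\bar y\,\chi$, where $\chi$ is a condition, it is decidable whether some database satisfies the sentence.

Both statements are proved in Appendix B. Together they give Theorem 6.

### 4.3 Complexity

**Theorem 11.**

(a) Over every fixed schema, soundness is Ackermann-hard. This holds for HAS with two tasks, one binary artifact relation, no arithmetic and no database atoms.

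(b) For HAS without artifact relations and without arithmetic, over an acyclic schema given as part of the input, soundness is coNEXPTIME-complete.

The proof is in Appendix C. It also shows that the bound in Theorem 7 cannot be primitive recursive. By comparison, linear-time verification without arithmetic is in EXPSPACE when the acyclic schema and the arity of artifact relations are fixed [10]. Table 1 summarizes the results on soundness.

| Schema | Features | Soundness |
|---|---|---|
| Acyclic, part of the input | no artifact relations, no arithmetic | coNEXPTIME-complete |
| Tame | artifact relations, with or without arithmetic | decidable, Ackermann-hard |
| Fixed, not tame | already one task, no artifact relation, no arithmetic | undecidable |

*Table 1: Soundness over all databases.*

## 5 Restrictions and Undecidability

The restriction on schemas in Theorem 6 is exact.

**Theorem 12.** Fix a database schema. Soundness of HAS over this schema is decidable if and only if the schema is tame. If it is not tame, undecidability holds for one task, without artifact relation or arithmetic.

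Thus a table of employees, each with a manager and a salary, already makes soundness undecidable. Linear-time verification is decidable for all schemas [10].

The next theorem concerns the model and the logic.

**Theorem 13.** Over the acyclic schema $\mathrm{NODE}(\mathit{id},\mathit{val})$, $\mathrm{EDGE}(\mathit{id},\mathit{src},\mathit{dst})$, where $\mathit{src}$ and $\mathit{dst}$ reference NODE, each of the following is undecidable without arithmetic:

(a) soundness, if an internal service may preserve specified non-input variables;

(b) verification, if $\mathbf{AG}$ may occur inside $\mathbf{EF}$;

(c) verification, if the logic allows disjunctions $\mathbf{AG}\,\theta_1\vee\mathbf{AG}\,\theta_2$ inside $\mathbf{AG}$.

The extension in (a) is available in the model HAS\* of [19], whose linear-time verification is in EXPSPACE. So the limit on data flow in HAS, which linear time does not need in that setting, is essential for soundness. Part (c) explains why Theorem 7 treats a sequence of checkpoints and not a tree. Two different ways of emptying one artifact relation can force two perfect matchings on its tuples, and their union can force a long cycle in the database.

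Both theorems are proved in Appendix D, by reduction from the Post Correspondence Problem.

## 6 Related Work

Verification over all databases has concentrated on safety and linear time [9, 8, 10, 19, 6, 16]. From [10] we take the model, the division into segments, and the idea of counting stored tuples by type in a VASS. Our lanes adapt its life cycles so as to allow merging. That paper uses state reachability and repeated state reachability, and it constructs a database to fit a symbolic run. We must work inside a given database, and we need reachability of exact counter values.

For branching time over all databases, the closest work is by Deutsch, Sui and Vianu [11]. They prove CTL-FO undecidable for input-bounded Web applications, and obtain decidable cases in which the state relations are propositional. Rich branching-time logics are decidable for systems with a given initial database and bounded states [3, 4]. Without such a bound, Lomuscio and Michaliszyn [20] obtain decidability for one unary relation, and undecidability for two unary relations or one binary relation.

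Soundness originates in workflow nets [1]. Its connection with reachability goes back to Hack's work on liveness [17]. Montali and Calvanese [23] study soundness of case-centric processes with relational data under boundedness assumptions. Felli, Montali and Winkler treat soundness [14] and CTL\* [15] for processes with finitely many arithmetic variables and no database. To our knowledge, soundness has not previously been shown decidable for a model that combines an arbitrary database, unbounded updatable relations and arithmetic.

Three classical ideas enter our development. Lemma 14 iterates the argument of the sunflower lemma of Erdős and Rado [13]. For acyclic schemas, Lemma 10 is the small-model argument for the Bernays–Schönfinkel class [5], in its many-sorted form [2], followed by Tarski's procedure [26]. The restriction on disjunction in AGEF-FO resembles the one in Maidl's common fragment of CTL and LTL [21].

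## 7 Conclusion

For HAS with acyclic foreign keys, soundness and related branching-time properties can be decided for all databases at once. The reason is that runs can be shortened, uniformly in the database, without leaving additional tuples behind. Tameness is the exact condition on schemas under which this yields a decision procedure.

Two questions remain open. We have not matched the Ackermann lower bound: our procedure iterates a bound for VASS reachability, and we claim only that it terminates. Also, AGEF-FO cannot test an artifact relation for emptiness inside $\mathbf{EF}$. It expresses that completion is always possible and always clean. We do not know whether one can decide the weaker property that some clean completion is always possible.

# Appendix

## A Short Runs

We use VASS in the following form. There are finitely many states and finitely many counters over $\mathbb N$. A transition changes the state, decrements at most one counter (which must be positive), and then increments at most one counter. A run is *accepting* if it leads from the initial state to an accepting state, with all counters zero at both ends.

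The existence of an accepting run is decidable [22]. Up to renaming, there are finitely many VASS with a given number of states and counters. Hence one can compute, from these two numbers, a bound on the length of a shortest accepting run whenever such a run exists.

### A.1 Covering by Sunflowers

Let $Z$ be a finite set of coloured tuples of arity $s$. A *pattern* is a tuple that may also have entries $*$. A tuple *matches* a pattern if it is non-null at the stars and agrees with the pattern elsewhere. Its entries at the stars are its *free values*.

A *class* is a pair of a colour and a pattern. Its *members* are the tuples of $Z$ that have this colour and match this pattern. A class is *$r$-rich* if it has a member, and either it has no star or it has $r$ members with pairwise disjoint sets of free values. A family of classes *covers* $Z$ if every tuple of $Z$ is a member of at least one of them.

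**Lemma 14.** Let $g:\mathbb N\to\mathbb N$ be computable, and let $Z$ be covered by at most $m_0$ classes. Then, for some $m$, it is covered by $m$ classes that are all $g(m)$-rich. Each is obtained from one of the given classes by replacing some stars with values. A bound on $m$ is computable from $s$, $m_0$ and a program for $g$.

*Proof.* Throughout, discard classes without members. Suppose that the current family has $m$ classes, and that one of them is not $g(m)$-rich. This class has $j\ge1$ stars. Choose a maximal set of its members with pairwise disjoint sets of free values. Together they have at most $s\,g(m)$ free values. By maximality, every member of the class has one of these values at a star.

Replace the class by all the classes obtained by writing one of these values at one star. The new family still covers $Z$. We have added at most $s^2g(m)$ classes, each with $j-1$ stars.

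Let $n_j$ be the number of classes with $j$ stars. Each replacement decreases $(n_s,\dots,n_0)$ lexicographically, and increases its sum $m$ by at most $s^2g(m)$. Consider all sequences of vectors that obey these two rules and start with sum at most $m_0$. They form a computable, finitely branching tree with no infinite branch. By König's lemma this tree is finite, so it can be explored completely. The largest sum occurring in it is the required bound. ∎

### A.2 Proof of Lemma 8

Let $s$ be the arity. Add a state $q_*$, with a move $(q_*,\bot,v,q_*)$ for each $v\in S_0$ and a move $(q_*,\bot,\bot,q_0)$. Extend the given run backwards so that it starts at $(q_*,\emptyset)$. It suffices to find a run of bounded length from $(q_*,\emptyset)$ through suitable $(q_i,S_i')$. Indeed, the new moves cannot be used after $q_*$ is left, and $|S_0'|$ is at most the length of the run.

**Lanes.** Let $H_0=\emptyset,H_1,\dots,H_N=S_n$ be the successive contents of the store. We define the *destination* $d_t(w)$ of each $w\in H_t$ by backward induction. Put $d_N(w)=w$. If the move from time $t$ to time $t+1$ is $(q,u,v,q')$, put

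$$
d_t(w)=\begin{cases}d_{t+1}(w)& \text{if } w\ne u,\\ d_{t+1}(v)& \text{if } w=u \text{ and } v\neq\bot,\\ u& \text{if } w=u \text{ and } v=\bot.\end{cases}
$$

Since $u\preceq v$ in every move with two tuples, we always have $w\preceq d_t(w)$. Let $Z$ consist of all destinations and the all-null tuple. At time $t$, the *lane* of $z\in Z$ holds

$$H_t(z)=\{w\in H_t: d_t(w)=z\}.$$

The lanes partition $H_t$. Each move acts on a single lane $z$, in the sense that $H_{t+1}(z)=(H_t(z)\setminus\{u\})\cup\{v\}$ and all other lanes are unchanged. This lane is $d_{t+1}(v)$ if $v\ne\bot$. It is $u$ if $v=\bot\ne u$, and we take it to be the all-null tuple otherwise. The statement remains true when $v$ was already stored, because $v$ then already belonged to the lane $d_{t+1}(v)$.

For a set $I$ of non-null positions of $z$, let $z|I$ agree with $z$ on $I$ and be null elsewhere. The map $I\mapsto z|I$ is a bijection onto the tuples below $z$. So the content of a lane is described by a set $X$ of such sets $I$, which we call its *state*. Put $z|\bot=\bot$.

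**Classes.** The colour of $z\in Z$ consists of:

1. the pattern obtained from $z$ by starring each non-null entry that occurs in no tuple of any $W_i$;
2. the set of $(q,I,J,q')$ such that $(q,z|I,z|J,q')$ is a move, where $I$ and $J$ may be $\bot$;
3. for each $i\le n$, the set of $I$ such that $z|I\in S_i$.

The number of colours is bounded by a computable function of $k$. Pair each colour with the pattern in its first component. These classes cover $Z$. Apply Lemma 14, with a function $g$ that depends only on $k$ and is specified below. We obtain $m$ classes. Assign to each $z\in Z$ one class of which it is a member.

For a class $\kappa$ with pattern $p$, call $I$ *public* if it contains no star position of $p$. In that case $z|I$ is the same tuple for all members $z$ of $\kappa$, and we call this tuple public as well. There are at most $m2^s$ public tuples. Let $\mathrm{pub}_\kappa(X)$ be the set of tuples given by the public elements of $X$.

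**The VASS.** Its states are triples $(q,i,G)$. Here $q$ is a machine state, $i\in\{0,\dots,n+1\}$ is the number of checkpoints passed, and $G$ is a set of public tuples. There is a counter $(\kappa,j,X)$ for each class $\kappa$, each $j\le n$ and each nonempty lane state $X$. It counts the lanes of class $\kappa$ in state $X$ that must next be certified for checkpoint $j$. There are three kinds of transitions.

- *Move.* In state $(q,i,G)$ with $i\le n$, choose a class $\kappa$, a possibly empty lane state $X$, and an entry $(q,I,J,q')$ of the colour of $\kappa$ with $I\in X$ or $I=\bot$. Let $X'=(X\setminus\{I\})\cup\{J\}$ and $G^-=G\setminus\mathrm{pub}_\kappa(X)$. Require that $\mathrm{pub}_\kappa(X')\cap G^-=\emptyset$. Decrement $(\kappa,i,X)$ unless $X$ is empty, and then increment $(\kappa,i,X')$ unless $X'$ is empty. Go to $(q',i,G^-\cup\mathrm{pub}_\kappa(X'))$.
- *Checkpoint.* For $i\le n$, go from $(q_i,i,G)$ to $(q_i,i+1,G)$, provided that $W_i\subseteq G$.
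- *Certify.* In state $(q,i,G)$, choose a counter $(\kappa,j,X)$ with $j<i$. Require that the third component of the colour of $\kappa$ lists every $I\in X$ for checkpoint $j$. Decrement this counter and, if $j<n$, increment $(\kappa,j+1,X)$.

The initial state is $(q_*,0,\emptyset)$. The states with $i=n+1$ are accepting.

This VASS has an accepting run. Follow the given run, using for each move the lane on which it acts. At each checkpoint, take the checkpoint transition and then certify every nonempty lane. The disjointness requirement holds because lanes are disjoint. Certification succeeds because the lanes partition $S_i$ at checkpoint $i$. Finally, a tuple $w\in W_i$ equals $z|I$ for its lane $z$. By the first component of the colour, no position of $I$ is starred. So $I$ is public and $w\in G$.

The numbers of states and counters are bounded by a computable function of $k$ and $m$. Hence there is an accepting run of length at most $L(k,m)$, for a computable function $L$ that does not depend on $g$. We take

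$$g(m)=s\,(m+L(k,m))+1.$$

Lemma 14 then bounds $m$, and therefore $L(k,m)$, by a computable function of $k$.

**Back to the machine.** Take an accepting run of length at most $L=L(k,m)$. Give identities to its lanes. A move with $X=\emptyset$ starts a new lane, and each decrement selects one of the lanes currently counted by that counter. There are at most $L$ lanes.

For each lane in turn, choose a member $z$ of its class. If the class has stars, choose $z$ so that its free values avoid all values in the $m$ patterns and all free values chosen earlier. At most $s(m+L)$ values are forbidden. Each excludes at most one of the $g(m)$ members with disjoint free values, so the choice is possible. A lane in state $X$ now holds the tuples $z|I$ for $I\in X$.

Up to the last checkpoint, different lanes hold disjoint sets of tuples. For public $I$ this is enforced by the transitions, which maintain $G$ as the disjoint union of the sets $\mathrm{pub}_\kappa(X)$ over all lanes. For non-public $I$, the tuple $z|I$ contains a free value of its own lane, and this value occurs in no other lane.

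By the second component of the colour, each move transition corresponds to a machine move $(q,z|I,z|J,q')$. By disjointness, the union of the lanes changes exactly as this move prescribes. We thus obtain a run of the machine with at most $L$ moves.

Let $S_i'$ be the content of the store at the transition for checkpoint $i$. Then $W_i\subseteq G\subseteq S_i'$. A lane that is nonempty at this moment must be certified for checkpoint $i$ before it moves again, and in any case before the run ends. By the third component of the colour, its tuples lie in $S_i$. Hence $S_i'\subseteq S_i$. ∎

### A.3 Proof of Theorem 7

We use induction on the height of $T$. Let $T$ have $c$ children. We may assume that the checkpoints occupy distinct positions of the run, by merging coinciding checkpoints and taking the union of their $W_i$.

Let $\sigma_1,\dots,\sigma_r$ be the successive applications of internal services of $T$. They cut the run into segments $\rho_0,\dots,\rho_r$. The steps inside a segment neither read nor change $S^T$, so a segment is a valid run for any content of $S^T$.

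**Shortening a segment.** Mark the first and last configurations of the segment and its checkpoints. Also mark the configurations just before and just after each opening or closing of a child of $T$. A child is opened at most once and closed at most once in a segment. So there are at most $k'+1$ marks, where $k'=k+4c+2$.

A child $U$ is active during at most one interval of the segment, and this interval begins and ends at marks. Apply the induction hypothesis to the run of $U$ in this interval, with parameter $k'$ and with the marks as checkpoints. At an original checkpoint $C_i$, require the tuples in the $U$-part of $W_i$. At the other marks, require no tuples.

Between consecutive marks there is either a single opening or closing of a child, or there are only steps inside children. In the second case, run the shortened pieces of the active children one after another. This is possible because the steps of different children are independent. Openings remain valid, since an initial configuration stores no tuples and so is unchanged. Closings remain valid and return the same values, since valuations and stages at the marks are unchanged.

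The new segment has at most $2c+c\max_U B(U,k')$ steps. It has the same valuations and stages as the old one at its ends and at its checkpoints. At each checkpoint, the configurations of the children lie between the required bounds.

**Reducing the number of segments.** Let $u_j$ be the tuple retrieved by $\sigma_j$, and let $v_j$ be the tuple inserted by $\sigma_{j+1}$. Each is $\bot$ if there is no such tuple. When they exist, they are the values of $\bar s^T$ at the beginning and at the end of $\rho_j$. Children overwrite only those ID variables that are null, so $u_j\preceq v_j$ if both exist.

Let $0=j_0<\dots<j_l=r$ be the indices of the segments that contain a checkpoint. Define a store machine with states $p_0,\dots,p_l$, and a state $(\sigma,i)$ for each internal service $\sigma$ of $T$ and each $i<l$. Its moves are:

$$
\begin{array}{ll}
(p_i,\ \bot,\ v_j,\ (\sigma_{j+1},i)) & \text{for } j=j_i,\ i<l,\\
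((\sigma_j,i),\ u_j,\ v_j,\ (\sigma_{j+1},i)) & \text{for } j_i<j<j_{i+1},\\
((\sigma_j,i),\ u_j,\ \bot,\ p_{i+1}) & \text{for } j=j_{i+1},\ i<l.
\end{array}
$$

The given run yields a machine run through $(p_0,S_0),\dots,(p_l,S_l)$, where $S_i$ is the content of $S^T$ during $\rho_{j_i}$. Apply Lemma 8, requiring at $p_i$ the tuples of $S^T$ that are required at the checkpoints in $\rho_{j_i}$. All parameters are bounded in terms of $k$ and the specification. By the form of the moves, the short run visits each $p_i$ exactly once.

Replace the visit to $p_i$ by the shortened segment $\rho_{j_i}$. Replace each move of the second kind by a shortened segment from which it arose. Join consecutive segments by the service $\sigma$ named in the state $(\sigma,i)$ between them. Each such junction is a valid step, for the following reasons.

- The earlier segment preceded $\sigma$ in the original run. So it ends with no active child and satisfies the pre-condition of $\sigma$.
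- The later segment followed $\sigma$ in the original run. So it begins with all children in stage $\mathsf{init}$ and satisfies the post-condition of $\sigma$.
- The inputs of $T$ are constant in the original run, so they agree across the junction. No other variable has to be preserved.
- The machine performs exactly the insertion and then the retrieval that $\sigma$ prescribes for these two valuations.

The resulting run has a bounded number of segments, each of bounded length, and it has the required checkpoints. The size of $C_0'$ is bounded by Lemma 8 for $S^T$, and by the induction hypothesis for the children. All bounds are computable. ∎

## B The Decision Procedure

### B.1 Proof of Theorem 9

Let $\theta^{\le w}$ be $\theta$ with each $\mathbf{EF}$ restricted to runs of at most $w$ steps. By Lemma 4 and induction, both $\theta$ and $\theta^{\le w}$ are *monotone*: if one of them holds in $C$ and $C\sqsubseteq E$, then it holds in $E$.

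**Lemma 15.** From $\Gamma$ and a possibility formula $\theta$ one can compute a number $w$ with the following property. For every database and every assignment to the logical variables, if $C\models\theta$, then $W\models\theta^{\le w}$ for some $W\sqsubseteq C$ with $|W|\le w$. In particular, $\theta$ and $\theta^{\le w}$ are equivalent.

*Proof.* We use induction on $\theta$. A formula $\alpha$ needs no stored tuple, and an atom $S^T(\bar z)$ needs one. For a conjunction, take the union of the two witnesses and add the bounds. Disjunction and existential quantification are immediate.

Suppose that $C\to^*C'$ and $C'\models\theta$. Let $W'\sqsubseteq C'$ be a witness for $\theta$, with bound $w$. Apply Theorem 7 to the root, with $k=w+1$ and checkpoints $C,C'$, requiring the tuples of $W'$ at the end. Let $B$ be the resulting bound. We get $W\sqsubseteq C$ with $|W|\le B$, and a run of at most $B$ steps from $W$ to a configuration above $W'$. By monotonicity, this configuration satisfies $\theta^{\le w}$. So $\max(w,B)$ is a bound for $\mathbf{EF}\,\theta$. ∎

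Negate $\varphi$, and move disjunctions and existential quantifiers outwards. Both commute with $\mathbf{EF}$. By the grammar, $\neg\varphi$ becomes a finite disjunction of formulas

$$\exists\bar z\,\big(\lambda_0\wedge\mathbf{EF}(\lambda_1\wedge\mathbf{EF}(\cdots\wedge\mathbf{EF}\,\lambda_n))\big),\qquad\lambda_i=\theta_i\wedge\neg\theta_i',$$

where the $\theta_i$ and $\theta_i'$ are possibility formulas. Since $\exists^*\forall^*$ sentences are closed under disjunction, it suffices to treat one such formula.

Suppose that it is witnessed on $D$ by a run $C_0\to^*\cdots\to^*C_n$, with $C_0$ initial. Lemma 15 gives configurations $W_i\sqsubseteq C_i$ of bounded size that satisfy $\theta_i$. Theorem 7 gives a run of computably bounded length $B$ through configurations $C_i'$ with $W_i\sqsubseteq C_i'\sqsubseteq C_i$. By monotonicity, $C_i'$ satisfies $\theta_i$ and does not satisfy $\theta_i'$. Also $C_0'=C_0$, because $C_0$ stores no tuples. So we need consider only runs of at most $B$ steps.

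A configuration with a bounded number of tuples can be coded by a fixed list of variables. The list has variables for the valuations, slots for the tuples, and flags for the stages and the occupied slots. A flag is an ID variable tested against $\mathsf{null}$. On such codes, being initial and being related by a step are conditions. Each step adds at most one tuple. By Lemma 15, each $\theta_i$ and $\theta_i'$ is therefore expressed by an existential formula of the code.

Now quantify existentially over $\bar z$ and over the codes of a run of at most $B$ steps from an initial configuration. Take the disjunction over the positions of the checkpoints, and assert $\theta_i\wedge\neg\theta_i'$ at checkpoint $i$. In prenex form, this is the required $\exists^*\forall^*$ sentence. ∎

### B.2 Proof of Lemma 10

Suppose that $D\models\forall\bar y\,\chi(\bar a,\bar y)$, and let $q=|\bar y|$. We construct a model with a computably bounded number of rows. We identify a row with its ID, and call it a *chain row* if its relation lies on a cycle. By tameness, a chain row references one chain row and contains no other data.

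Let $V$ be the smallest set of IDs that contains those in $\bar a$ and, with each non-chain row, all rows that it references. The size of $V$ is computably bounded, because a path of references through non-chain rows never repeats a relation. Let $D_1$ consist of the rows of $D$ reachable from $V$ by zero or more references. All its non-chain rows are in $V$.

The chain rows of $D_1$ form a graph of out-degree one. Call a vertex *special* if it is in $V$ or has in-degree at least two. Only vertices in $V$ can have in-degree zero, and the average in-degree is one. So there are at most $2|V|$ special vertices. Every other vertex is interior to the path leading from some special vertex to the next special vertex. There are at most $2|V|$ such paths, and their interiors are disjoint.

Consider such a path, with interior $e_1,\dots,e_t$. Let $\ell$ be the length of the corresponding cycle in the schema. If $t>q+\ell$, choose $t'\equiv t\pmod\ell$ with $q<t'\le q+\ell$. Delete $e_{t'+1},\dots,e_t$, and let $e_{t'}$ reference the end of the path. Doing this for all paths gives a database $D_2$ of bounded size. For an acyclic schema, $D_2$ is just $D_1$.

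Let $\bar b$ be any values for $\bar y$. We define an injection $h$ on $V$ and the IDs in $\bar b$.

- On a shortened path, some interior vertex $e_j$ does not occur in $\bar b$. Put $h(e_i)=e_i$ for $i<j$, and $h(e_i)=e_{i+t-t'}$ for $i>j$.
- On $V$ and on all other rows of $D_2$, let $h$ be the identity.
- Send the remaining IDs to distinct IDs outside $D$ and $V$.

Let $h$ fix $\mathsf{null}$ and the reals. An ID is a row of a given relation in $D_2$ exactly when its image is a row of that relation in $D$. Numeric attributes are preserved. Among the IDs on which $h$ is defined, references are both preserved and reflected. So each atom has the same truth value at $(\bar a,\bar b)$ in $D_2$ as at $(\bar a,h(\bar b))$ in $D$. Hence $D_2\models\forall\bar y\,\chi(\bar a,\bar y)$.

It remains to search for a model of bounded size. Enumerate the possible sets of rows and references, up to renaming. Treat the numeric attributes as existentially quantified real variables. Expand each ID quantifier over the rows, $\mathsf{null}$, and $|\bar x|+|\bar y|$ further IDs. This suffices because conditions can compare IDs outside the database only for equality. What remains is a first-order sentence over the ordered field of the reals, and its truth is decidable [26]. ∎

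## C Complexity

**Conventions for the reductions.** The root has a control variable $\mathit{st}$ with finitely many values, coded by flags. The initial control state is coded by all flags being null. An *instruction* from $p$ to $p'$ is an internal service whose pre-condition includes $\mathit{st}=p$ and whose post-condition includes $\mathit{st}=p'$. The root's closing condition is $\mathit{st}=\mathsf{done}$. Existential quantifiers in post-conditions are simulated by additional variables.

Given existential formulas $\mathit{Start}$ and $\mathit{Defect}$ on the inputs, their *test system* has a single task and three instructions:

- from the initial state to $\mathsf{done}$;
- from the initial state to $\mathsf{trap}$, with post-condition $\mathit{Start}$;
- from $\mathsf{trap}$ to $\mathsf{done}$, with post-condition $\mathit{Defect}$.

It is unsound exactly when some database and inputs satisfy $\mathit{Start}\wedge\neg\mathit{Defect}$.

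When the root has an artifact relation $S$, its list $\bar s$ is $(x,y)$. There is then one child, COPY, with no internal services and with closing condition true. It receives two further variables $(x',y')$ of the root and returns them to $(x,y)$. We use three macros.

- $\mathrm{put}(\alpha)$ chooses $(x,y)$ satisfying $\alpha$, and then inserts it with a second instruction.
- $\mathrm{take}(\alpha)$ retrieves a tuple satisfying $\alpha$.
- $\mathrm{fill}(\alpha)$ retrieves $(x,y)$ and chooses $(x',y')$ such that $\alpha$ holds. A second instruction, with pre-condition $(x,y)=(x',y')$, then inserts $(x,y)$.

COPY can be opened only between the two instructions of a fill, and it overwrites only nulls. So a completed fill replaces a stored tuple $u$ by a tuple $v\succeq u$ with $\alpha(u,v)$, and every such replacement is possible.

**Proof of Theorem 11(a).** The existence of an accepting VASS run is Ackermann-hard [7, 18]. We may assume that each transition changes at most one counter. For $d$ counters, give the root ID inputs $a_1,\dots,a_d$, which $\Pi$ requires to be distinct and non-null.

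In its initial state, the root may repeat $\mathrm{put}(x\ne\mathsf{null}\wedge y=\mathsf{null})$. It then leaves this state for good and simulates the VASS. An increment of counter $i$ is $\mathrm{fill}(y=\mathsf{null}\wedge y'=a_i)$, and a decrement is $\mathrm{take}(y=a_i)$. The stored tuples always have pairwise distinct first components, so no two of them merge. The number of tuples with second component $a_i$ is therefore exactly the value of counter $i$. Every VASS run can be simulated, by first storing one tuple for each of its increments.

Add an instruction from each accepting state to $\mathsf{trap}$. The only instruction leaving $\mathsf{trap}$ is $\mathrm{take}(y\ne\mathsf{null})$, and it leads to $\mathsf{done}$. From every other control state, including those inside macros, add an unconditional instruction to $\mathsf{done}$. An active COPY can always close. So the system is unsound exactly when $\mathsf{trap}$ is reachable with all counters zero, that is, exactly when the VASS has an accepting run. ∎

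For this system, Theorem 7 bounds the length of a shortest accepting VASS run. So its bound cannot be primitive recursive.

**Proof of Theorem 11(b).** Let $N$ be the size of the input. Without artifact relations, the store machine in A.3 is a finite graph with polynomially many states, and a simple path can replace Lemma 8. The parameter $k$ grows by $4c+2$ at each level, so it stays in $O(N)$. Each level therefore multiplies the length bound by a polynomial in $N$. Hence every reachable configuration is reachable in $2^{N^{O(1)}}$ steps.

Suppose that a configuration $C$ is reachable on $D$ and cannot be completed. Let $D_1$ consist of the rows whose IDs occur in a short run to $C$, closed under references. It has exponential size, and the run is valid on it. A completion on $D_1$ would give one on $D$, after renaming the IDs that occur in neither $D_1$ nor $C$ to fresh IDs outside $D$. So the system is unsound on $D_1$.

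We can therefore guess a database of exponential size, representing its numeric values by their equality pattern. Up to renaming of values other than $0$, $\mathsf{null}$ and those in the database, there are exponentially many configurations. Such renamings preserve steps and finality. So soundness on this database is a graph problem that can be solved in exponential time. This puts unsoundness in NEXPTIME.

For hardness, we use the NEXPTIME-complete problem of tiling a $2^n\times2^n$ square with a given set of tiles and a given corner tile [12]. Take relations $Q_0,\dots,Q_n$. For $i<n$, the relation $Q_i$ has four foreign keys to $Q_{i+1}$, one for each quadrant. The relation $Q_n$ has one numeric attribute. A row of $Q_0$ thus assigns a value to each cell of the square, and every assignment arises in this way.

The inputs are an ID and one numeric name for each tile. $\mathit{Start}$ says that the ID is a row of $Q_0$ and that the names are distinct. $\mathit{Defect}$ guesses the coordinates of two cells as flags and follows the corresponding references. It says that a value is not a tile name, or the corner is wrong, or the cells are adjacent and their tiles do not match. Both formulas have polynomial size. Their test system is unsound exactly when a tiling exists. ∎

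## D Undecidability Results

A *data graph* is a finite directed graph with a value $\mathit{val}(x)$ at each node $x$. We use formulas whose parameters are two nodes $c,e$ and three values $d_0,d_1,d_2$.

**Lemma 16.** From an instance of the Post Correspondence Problem one can compute existential formulas $\mathit{Start}$ and $\mathit{Defect}$, in which edges occur only positively, such that the following are equivalent.

1. The instance has a solution.
2. Some data graph that is a single cycle satisfies $\mathit{Start}\wedge\neg\mathit{Defect}$ for some parameters.
3. Some data graph satisfies $\mathit{Start}\wedge\neg\mathit{Defect}$ for some parameters, and has an infinite walk from $c$.

*Proof.* Let the instance consist of pairs $(u_i,v_i)$ of nonempty words over $\{0,1\}$, of length at most $\ell$. Solvability of such instances is undecidable [25].

Given a walk from $x$, write $x^{+j}$ for its node after $j$ edges. Say that $x$ *spells* $w_0\cdots w_{r-1}$ if $\mathit{val}(x^{+3j})=d_{w_j}$ for all $j<r$. Say that $(x,y)$ is *linked* if

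$$\mathit{val}(x),\mathit{val}(y)\in\{d_0,d_1,d_2\}\quad\text{and}\quad\mathit{val}(x^{+2})=\mathit{val}(y^{+1}).$$

$\mathit{Start}$ says that $d_0,d_1,d_2$ are distinct, $c\ne e$ and $\mathit{val}(e)=d_2$. It also says that there is a walk of length five from $e$ on which $e^{+3}=c$ and $(c,c)$ is linked.

$\mathit{Defect}$ says that some node has two successors or two predecessors, or that there are walks of length $3\ell+2$ from nodes $x$ and $y$ with both of the following properties:

- $(x,y)$ is linked and differs from $(e,e)$;
- there is no $i$ such that $x$ spells $u_i$, $y$ spells $v_i$, and $(x^{+3|u_i|},y^{+3|v_i|})$ is linked.

(1 ⇒ 2) Let $w_0\cdots w_{n-1}$ be the word produced by a solution. Let $a_r$ and $b_r$ be the lengths of the two concatenations after $r$ pairs, starting from $a_0=b_0=0$. Take a cycle on the nodes $0,\dots,3n+2$, with $c=0$ and $e=3n$. Assign values as follows.

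- Node $3j$ has value $d_{w_j}$ for $j<n$, and $d_2$ for $j=n$.
- Node $3j+1$ has a fresh value $t_j$.
- Node $3j+2$ has value $t_{b_r}$ if $j=a_r$ for some $r$, and a fresh value otherwise.

The linked pairs are exactly the pairs $(3a_r,3b_r)$. So $\mathit{Start}$ holds and $\mathit{Defect}$ fails.

(2 ⇒ 3) This is immediate.

(3 ⇒ 1) The graph is finite, and successors and predecessors are unique. So the infinite walk from $c$ goes round a cycle through $c$. If this cycle has length $M$, then $e=c^{+3(M-1)}$. Put $c_j=c^{+3j}$, and let $n\ge1$ be least with $c_n=e$.

The pair $(c_0,c_0)$ is linked. Suppose that $(c_a,c_b)$ is linked, where $a,b\le n$ and $(a,b)\ne(n,n)$. Since $\mathit{Defect}$ fails, there is an $i$ such that $c_a$ spells $u_i$, $c_b$ spells $v_i$, and $(c_{a+|u_i|},c_{b+|v_i|})$ is linked. The value $d_2$ at $c_n$ is not a letter, so both new indices are at most $n$. The indices increase strictly, so the iteration ends at $(n,n)$. The chosen pairs form a solution, because both concatenations equal the word written on $c_0,\dots,c_{n-1}$. ∎

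In the reductions below, the parameters are inputs of the root.

**Proof of Theorem 12.** For tame schemas, apply Theorem 6. Otherwise, there is a simple cycle of foreign keys $F_1,\dots,F_r$ that starts at a relation $R$, and $R$ has an attribute $A$ other than its key and $F_1$.

Each database defines a data graph. Its nodes are the rows of $R$, its edges are given by following $F_1,\dots,F_r$ in turn, and its values are given by $A$. Every node has a successor, so there is an infinite walk from every node. Edges and values are existentially definable, so $\mathit{Start}$ and $\mathit{Defect}$ become existential formulas over the schema.

Conversely, every data graph that is a single cycle arises in this way, up to renaming of values. Give each relation one row for each node. Let $F_1$ follow the edge, and let $F_2,\dots,F_r$ keep the node. Choose $A$ with the same equality pattern as $\mathit{val}$. If $A$ is a foreign key, there are enough rows to do so. Fill in all other attributes arbitrarily.

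By Lemma 16, the test system of $\mathit{Start}$ and $\mathit{Defect}$ is unsound exactly when the instance has a solution. ∎

**Proof of Theorem 13.** Databases over NODE and EDGE represent all data graphs. Write $\mathit{edge}(a,b)$ for $\exists r\,\mathrm{EDGE}(r,a,b)$.

(a) Use one task, with variables $p$ and $p'$. It first sets $p=c$, and then alternates two instructions. The first preserves $p$ and chooses $p'$ with $\mathit{edge}(p,p')$. The second preserves $p'$ and sets $p=p'$. After the first instruction, if $p'=c$, the task may go to $\mathsf{trap}$ with post-condition $\mathit{Start}$.

From $\mathsf{trap}$ it can go only to $\mathsf{done}$, with post-condition $\mathit{Defect}$. From every other state it can go to $\mathsf{done}$ unconditionally. The system is unsound exactly when $\mathit{Start}\wedge\neg\mathit{Defect}$ can hold with $c$ on a cycle. Lemma 16 applies.

(b) The root chooses any node and passes it to a child $U$ as the input $x$. The child never closes, and its only service assigns arbitrary values to its other variables $r$ and $y$. Consider the property

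$$\neg\mathit{Start}\ \vee\ \mathit{Defect}\ \vee\ \mathbf{EF}\big(U\text{ is active}\wedge\mathbf{AG}\,\neg\mathrm{EDGE}(r,x,y)\big).$$

Its last disjunct holds initially exactly when some node has no successor. By Lemma 16, the property is violated exactly when the instance has a solution.

(c) In its initial state, the root may put any tuples of the forms $(a,\mathsf{null})$ and $(\mathsf{null},b)$, with $a$ and $b$ non-null. It then moves to a state $\mathsf{ready}$, and from there to $\mathsf{idle}_1$ or $\mathsf{idle}_2$. Let $\eta_1(a,b)$ be $a=b$, and let $\eta_2(a,b)$ be $\mathit{edge}(a,b)$. At $\mathsf{idle}_j$ there is a single loop:

$$
\begin{aligned}
&\mathrm{fill}(y=\mathsf{null}\wedge\eta_j(x',y'));\\
&\mathrm{fill}(x=\mathsf{null}\wedge\eta_j(x',y'));\\
&\mathrm{take}(x\ne\mathsf{null}\wedge y\ne\mathsf{null}).
\end{aligned}
$$

At $\mathsf{ready}$, let $P=\{a:(a,\mathsf{null})\in S\}$ and $Q=\{b:(\mathsf{null},b)\in S\}$. We claim that $\mathsf{idle}_j$ is reachable with $S$ empty exactly when $\eta_j$ contains a bijection from $P$ to $Q$.

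Given such a bijection, handle one of its pairs $(a,b)$ in each iteration. Both fills produce $(a,b)$, and the take removes it.

Conversely, suppose that $t$ iterations empty $S$. Then $|P|=|Q|=t$. Let $M\subseteq\eta_j$ be the set of all pairs inserted by the fills. Each must be taken at least once, so $|M|\le t$. Every element of $P$ is a first component in $M$, and every element of $Q$ is a second component in $M$. So $M$ is a bijection from $P$ to $Q$, which proves the claim.

Let $\theta_j$ be $\mathit{st}\ne\mathsf{idle}_j\vee\exists z\,\exists z'\,S(z,z')$, and consider

$$\mathbf{AG}\,\Big(\neg\big(\mathit{st}=\mathsf{ready}\wedge S(c,\mathsf{null})\wedge\mathit{Start}\big)\ \vee\ \mathit{Defect}\ \vee\ \mathbf{AG}\,\theta_1\ \vee\ \mathbf{AG}\,\theta_2\Big).$$

By the claim, this property is violated exactly when $\mathit{Start}\wedge\neg\mathit{Defect}$ holds and there is a finite set $P=Q$, containing $c$, on which the edges include a permutation. Such a set gives an infinite walk from $c$. Conversely, a single cycle provides such a set. Lemma 16 completes the proof. ∎
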